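\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}

\begin{document}

\title{One Dispute Is Enough:\\ Short Proofs for Loss Minimization in Peer Review}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsubsection*{Abstract}
Two reviewers who give the same marks for novelty and soundness may still reach different verdicts. The $L(p,q)$-aggregation method of Noothigattu, Shah and Procaccia deals with this by fitting one monotonic mapping to all the reviews. Barcel\'o, Duarte, Rojas and Steifer showed that, once reviewers may also disagree on the marks, the method violates consensus, efficiency and strategy-proofness for all $p,q\in[1,\infty)$, and is discontinuous. We derive all four failures from one inequality and one instance, with two reviewers and a single criterion. The inequality eliminates $p$ and turns each optimization into the minimum or the average of two numbers. We also shorten the proofs of their results on the consistency axiom. In particular, its conflict with strategy-proofness needs neither continuity nor consensus.

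\section{Introduction}

\paragraph{\underline{Context}.}
Review forms usually ask for scores on several criteria and for an overall recommendation. Each reviewer passes from the former to the latter in her own way, which is the source of \emph{commensuration bias} \cite{Lee}. Noothigattu et al.\ \cite{N} proposed to learn a common mapping by minimizing an $L(p,q)$ loss. Assuming that reviewers agree on the criteria scores of every paper, they proved that $p=q=1$ is the only choice satisfying three axioms: consensus, efficiency and strategy-proofness.

Barcel\'o et al.\ \cite{B} examined what remains without that assumption. Their main negative theorem \cite[Theorem 4.1]{B} says that each of the three axioms then fails, for every $p,q\in[1,\infty)$. Two companion theorems add that the method can give equal scores to papers one of which is strictly better, and that it is discontinuous. With the assumption in force, they showed that a strict form of efficiency, called consistency, holds when $p=q>1$ but conflicts with strategy-proofness.

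\paragraph{\underline{Our results}.}
We give a simpler proof of the main theorem. The method consists of two successive minimizations of a mixed norm, and in general neither has a closed form. We arrange that, in each of them, two reviewers disagree on at most one number. Discarding all other terms of the loss then solves the problem exactly, and the answer does not involve $p$ (Lemma~\ref{lem:one}). The theorem is read off a table with three rows (Theorem~\ref{thm:main}), and small changes to the same instance give the two companion theorems. Section~\ref{sec:nonhidden}, which contains these proofs, uses only the definitions.

For comparison, \cite{B} uses four instances for these three theorems. The instance for efficiency has three reviewers and needs several criteria, and its analysis is a sketch carried out for $p=q=2$. Here efficiency takes one sentence for all $p$ and $q$, at the price of a third paper on which the reviewers agree.

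We also treat the two results on consistency. The proof in \cite{B} of the conflict with strategy-proofness applies the intermediate value theorem to a path of data sets, and assumes continuity and consensus. One symmetric data set replaces the path and both assumptions (Proposition~\ref{prop:tradeoff}). For the positive result (Theorem~\ref{thm:hidden}) we keep the original idea and only shorten the argument. The propositions of \cite{B} on consensus and efficiency with score vectors, and on linear mappings, are not considered.

\paragraph{\underline{Related work}.}
We know of no proofs of these results other than those in \cite{B}, and we borrow several ingredients from them. The arrangement of scores of our first two papers is that of \cite[Theorem 4.4]{B}. Our two manipulations adapt those in the proof of \cite[Theorem 4.1]{B}, and exaggerating against an average of two reviews already appears in \cite{N}. What we add is Lemma~\ref{lem:one}, together with recommendations for which it applies in both steps, before and after every manipulation.

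Proposition~\ref{prop:tradeoff} uses a standard device from the theory of strategy-proof rules \cite{Moulin,BJ}: a voter who can obtain her ideal point by some report must obtain it by the truthful one. This is often phrased in terms of option or image sets; see, e.g., \cite{FT}. Kitch and Shah \cite{KS} recently studied the learning of reviewers' mappings from a statistical point of view.

\section{Framework}
We follow the model of \cite{B}. There are $n$ reviewers, forming a set $\mathcal R$, and $m$ papers, forming a set $\mathcal P$. Reviewer $i$ gives paper $a$ a \emph{score vector} $\bar x_{ia}\in[0,10]^d$ and a \emph{recommendation} $y_{ia}\in[0,10]$. We write $y_i=(y_{ia})_{a\in\mathcal P}$ and compare score vectors coordinatewise. Every reviewer is \emph{monotonic}, meaning that $\bar x_{ia}\le\bar x_{ib}$ implies $y_{ia}\le y_{ib}$.

\paragraph{\underline{The $L(p,q)$-aggregation method}.}
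Fix $p,q\in[1,\infty)$. The \emph{loss} of an array of errors $(e_{ia})$ is
\[
L=\bigg[\sum_{i\in\mathcal R}\Big(\sum_{a\in\mathcal P}|e_{ia}|^p\Big)^{q/p}\bigg]^{1/q}.
\]
The method has two steps.
\begin{enumerate}
\item \emph{Empirical Risk Minimization (ERM).} Choose a monotonic function $\hat h:[0,10]^d\to[0,10]$ minimizing the loss of the errors $y_{ia}-\hat h(\bar x_{ia})$, and put $\hat y_{ia}=\hat h(\bar x_{ia})$.
\item \emph{Aggregation.} Choose the \emph{solution} $s\in[0,10]^{\mathcal P}$ minimizing the loss of the errors $\hat y_{ia}-s_a$.
\end{enumerate}
In both steps, ties are resolved in favor of the output with the least $L_2$ norm. It is enough to specify $\hat h$ on the reported score vectors, because a monotonic function $g$ on these extends to the monotonic function $\bar x\mapsto\max(\{0\}\cup\{g(\bar x_{ia}):\bar x_{ia}\le\bar x\})$. In particular, score vectors affect the solution only through the order relations among them.

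\paragraph{\underline{Axioms}.}
Paper $a$ \emph{dominates} paper $b$ if some permutation $\pi$ of $\mathcal R$ satisfies $y_{ia}\ge y_{\pi(i)b}$ for all $i$. The domination is \emph{strict} if one of these inequalities is.

\begin{axiom}[{\sc Consensus}]
A paper $a$ that receives the recommendation $y$ from every reviewer has $s_a=y$.
\end{axiom}

\begin{axiom}[{\sc Efficiency}]
If $a$ dominates $b$, then $s_a\ge s_b$.
\end{axiom}

\begin{axiom}[{\sc Strategy-proofness}]
If reviewer $i$ changes the solution from $s$ to $s'$ by misreporting her recommendations $y_i$, then $\|s'-y_i\|_2\ge\|s-y_i\|_2$.
\end{axiom}

\subsection{The Objectivity Assumption}
The \emph{Objectivity Assumption} says that $\bar x_{ia}=\bar x_a$ does not depend on $i$. The second step then attains zero loss, with $s_a=\hat h(\bar x_a)$. As in \cite{B}, we speak of the \emph{hidden scores setting} when the assumption is imposed and of the \emph{non-hidden scores setting} when it is not.

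\section{The Hidden Scores setting}

\subsection{Consistency}
Barcel\'o et al.\ introduced the following strengthening of {\sc Efficiency}.

\begin{axiom}[{\sc Consistency}]
If $a$ dominates $b$, then $s_a\ge s_b$, with strict inequality when the domination is strict.
\end{axiom}

The next result is \cite[Theorem 3.1]{B}, whose first part is stated there for $p,q>1$.

\begin{thm}\label{thm:hidden}
In the hidden scores setting, the $L(p,q)$-aggregation method satisfies {\sc Consensus} for all $p,q\in[1,\infty)$, and {\sc Consistency} for $p=q>1$.
\end{thm}

\begin{proof}
Let all reviewers recommend $y$ for paper $b$, and suppose $s_b>y$. Replace $\hat h$ by $\min(\hat h,y)$ on $\{\bar x:\bar x\le\bar x_b\}$, which preserves monotonicity. All recommendations in this region are at most $y$, so no error grows in absolute value, while the errors at $b$ drop to zero. This contradicts minimality. The case $s_b<y$ is symmetric.

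For $p=q>1$ we have $L^p=\sum_a\sum_i|y_{ia}-s_a|^p$. Let $s$ be the unique minimizer of this strictly convex function over $\mathbb R^{\mathcal P}$. With the strictly increasing function $\varphi(u)=\operatorname{sign}(u)|u|^{p-1}$, it satisfies
\begin{equation}\label{eq:foc}
\sum_i\varphi(y_{ia}-s_a)=0\qquad\text{for every }a,
\end{equation}
and so $s_a\in[0,10]$. Let $a$ dominate $b$ through $\pi$. If $s_a<s_b$, or if $s_a=s_b$ and the domination is strict, then
\[
\sum_i\varphi(y_{ia}-s_a)>\sum_i\varphi(y_{\pi(i)b}-s_b),
\]
contrary to \eqref{eq:foc}. Thus $s$ obeys {\sc Consistency}. Since $\bar x_a\ge\bar x_b$ implies that $a$ dominates $b$, it also obeys the monotonicity constraints, and is therefore the solution.
\end{proof}

Now consider arbitrary aggregation methods, that is, maps sending each array $(y_{ia})\in[0,10]^{\mathcal R\times\mathcal P}$ to some $s\in[0,10]^{\mathcal P}$. The following is \cite[Proposition 3.2]{B} without its hypotheses of continuity and {\sc Consensus}.

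\begin{proposition}\label{prop:tradeoff}
For $n,m\ge2$, no aggregation method satisfies both {\sc Consistency} and {\sc Strategy-proofness}.
\end{proposition}

\begin{proof}
Assume {\sc Consistency}. Take two papers $a,b$, set $y_{1b}=y_{2a}=1$ and all other recommendations to $0$, and let $s$ be the solution. Each of $a,b$ dominates the other, so $s_a=s_b$. Now let the true recommendation vector of reviewer 1 be $s$ itself. If she reports it, then $a$ strictly dominates $b$, so the solution differs from $s$. If she makes the original report instead, she obtains exactly $s$.
\end{proof}

\section{The Non-Hidden Scores setting}\label{sec:nonhidden}

\subsection{Failure of the axioms}
We come to the main theorem, \cite[Theorem 4.1]{B}.

\begin{thm}\label{thm:main}
Let $p,q\in[1,\infty)$. In the non-hidden scores setting, the $L(p,q)$-aggregation method violates each of {\sc Consensus}, {\sc Efficiency} and {\sc Strategy-proofness}. All three violations occur on one instance with two reviewers, three papers and one criterion.
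\end{thm}

The two steps of the method have the same form: reviewers attach values to \emph{labels}, and one fits a function of the label. In the ERM step the labels are score vectors, and the feasible functions are the monotonic ones. In the Aggregation step the labels are papers, and every function into $[0,10]$ is feasible. One lemma therefore serves for both. For $\alpha,\beta\in[0,10]$ put
\[
\alpha*\beta=\begin{cases}\min(\alpha,\beta)&\text{if }q=1,\\ (\alpha+\beta)/2&\text{if }q>1.\end{cases}
\]

\begin{lemma}\label{lem:one}
Consider either step with two reviewers, neither of whom uses a label twice. Suppose that they attach values $\alpha,\beta$ to a label $\ell$ and agree on every other label they share. Let $g$ send $\ell$ to $\alpha*\beta$ and every other label in use to its reported value. If $g$ is feasible, the step outputs $g$.
\end{lemma}

\begin{proof}
For any function $h$, keeping only the two errors at $\ell$ gives
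\[
L^q\ \ge\ |\alpha-h(\ell)|^q+|\beta-h(\ell)|^q,
\]
with equality exactly when $h=g$ on the other labels. The right side is minimized only at the midpoint of $\alpha$ and $\beta$ if $q>1$, and exactly on the segment between them if $q=1$. Hence, among all functions, $g$ is the minimizer of least norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=0*4$, so that $t=0$ if $q=1$ and $t=2$ if $q>1$. Listing the papers in the order $a,b,c$, take the scores and recommendations
\begin{equation}\label{eq:instance}
\begin{aligned}
x_1&=(1,2,3), &\qquad y_1&=(t,4,4),\\
x_2&=(2,4,3), &\qquad y_2&=(0,4,4).
\end{aligned}
\end{equation}
We run the method on the truthful report of reviewer 2 and on two false ones. All these reports are monotonic.
\begin{center}
\begin{tabular}{llcccc}
\toprule
Case & Her report & $g(1),\dots,g(4)$ & $\hat y_1$ & $\hat y_2$ & Solution\\
\midrule
any $q$ & $(0,4,4)$ & $t,t,4,4$ & $(t,t,4)$ & $(t,4,4)$ & $(t,\,t*4,\,4)$\\
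$q=1$ & $(4,4,4)$ & $0,4,4,4$ & $(0,4,4)$ & $(4,4,4)$ & $(0,4,4)$\\
$q>1$ & $(0,6,4)$ & $2,2,4,6$ & $(2,2,4)$ & $(2,6,4)$ & $(2,4,4)$\\
\bottomrule
\end{tabular}
\end{center}
In each row, only the score $2$ can be in dispute and the resulting $g$ is monotonic, so Lemma~\ref{lem:one} gives $\hat y_1$ and $\hat y_2$. These differ on only one paper, so the lemma also gives the solution.

In the first row, $s_b=t*4<4=s_c$. Both reviewers recommend $4$ for $b$, so {\sc Consensus} fails. Since $b$ dominates $c$, {\sc Efficiency} fails. By the other two rows, reviewer 2 can move the solution from $(t,\,t*4,\,4)$ to $(t,4,4)$, which is strictly closer to $y_2=(0,4,4)$. So {\sc Strategy-proofness} fails.
\end{proof}

Appending constant coordinates to the scores extends this theorem, and the two below, to any number of criteria.

\subsection{Axioms considering score vectors}

\paragraph{\underline{Consistency with score vectors}.}
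Paper $b$ \emph{strictly dominates} paper $a$ \emph{under score vectors} if some permutation $\pi$ satisfies $\bar x_{ib}\ge\bar x_{\pi(i)a}$ and $y_{ib}\ge y_{\pi(i)a}$ for all $i$, with at least one strict inequality. Even this does not force $s_b>s_a$. For $p,q>1$, the next statement and, up to renaming, its example are those of \cite[Theorem 4.4]{B}.

\begin{thm}
For all $p,q\in[1,\infty)$, there is an instance in which $b$ strictly dominates $a$ under score vectors but $s_a=s_b$.
\end{thm}

\begin{proof}
In \eqref{eq:instance}, delete paper $c$ and set $y_{2b}=t$. Then $b$ strictly dominates $a$ under score vectors, with $\pi$ the identity, and for $q>1$ all four inequalities are strict. The function $g$ of the ERM step is now the constant $t$, so $s=(t,t)$.
\end{proof}

\paragraph{\underline{Continuity}.}
The last statement is \cite[Theorem 4.5]{B}, together with the claim on manipulation that accompanies it there.

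\begin{thm}
For all $p,q\in[1,\infty)$, the $L(p,q)$ solution is a discontinuous function of the score vectors. Moreover, for every $\varepsilon\in(0,1]$ there is an instance in which a reviewer, by changing one score by $\varepsilon$, reduces the distance from the solution to her recommendations by more than $1$.
\end{thm}

\begin{proof}
In \eqref{eq:instance}, set $x_{1a}=2-\varepsilon$. The order of the scores is unchanged, so the solution is still $(t,\,t*4,\,4)$. If reviewer 2 lowers $x_{2a}$ from $2$ to $2-\varepsilon$, the only possible dispute is at the lowest score, between the values $t$ and $0$. Lemma~\ref{lem:one} gives $\hat y_1=\hat y_2=(t*0,\,4,\,4)$, which is then the solution. Its distance to $y_2$ has fallen from $4$ to $0$ if $q=1$, and from $\sqrt5$ to $1$ if $q>1$.

As $x_{2a}$ runs over $[2-\varepsilon,2]$, both reviewers remain monotonic and the scores are ordered in only three ways. On this interval the solution thus takes finitely many values and is not constant, so it is not continuous.
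\end{proof}

\section{Conclusions}
A single disputed score accounts for all the failures in Section~\ref{sec:nonhidden}. One reviewer gives that score to paper $a$ and the other gives it to paper $b$, so the ERM step lets an opinion about $a$ lower the result for $b$. The parameter $p$ plays no part in this, and $q$ only decides whether the dispute is settled by a minimum or by an average. Indeed, Lemma~\ref{lem:one} uses just one property of the inner norm: it is at least the absolute value of any given coordinate, with equality exactly when the other coordinates vanish. The results of that section therefore hold for every inner norm with this property.

\end{document}
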